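# Dimension-Free Learning of Rotation-Invariant Classes: A Sharp Reduction to One Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Many function classes, including norm-bounded neural networks, can be learned from a number of examples that does not depend on the input dimension. Kernel methods give guarantees of the same form, but in general they cannot account for them: some classes of VC dimension two admit no kernel embedding of bounded norm. Positive results have been obtained one architecture at a time, by approximating the activation with a polynomial.

We settle the question for all rotation-invariant Lipschitz classes. If such a class on the sphere has Lipschitz constant $L$ and fat-shattering dimension $D$ at scale proportional to $\varepsilon$, then the Laplace kernel approximates every member uniformly to error $\varepsilon$, with squared norm $(L/\varepsilon)^{O(D\log(1/\varepsilon))}$ in every dimension. At constant accuracy the bound $L^{O(D)}$ is optimal among all kernels, and among all learners that are not told the class. The main step is a sketching theorem that needs no Lipschitz bound: $\tilde O(D)$ Gaussian measurements of an input determine the value of any given member of the class. We also obtain dimension-free online regret that is polynomial in $D$ and $\log L$.

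## 1 Introduction

Size-independent generalization bounds are among the main tools for explaining how very large models learn. Under suitable norm constraints, the sample complexity of a neural network depends on neither its width nor its input dimension $d$ (Golowich et al., 2018; Vardi et al., 2022; Magen and Shamir, 2023; Shamir, 2026). These bounds come with no algorithm, and empirical risk minimization over such classes is non-convex.

Kernel methods also have dimension-free guarantees, and they only require convex optimization. If every function in a class is within $\varepsilon$ of a function of norm $R$ in a reproducing kernel Hilbert space (RKHS), then the class is learnable from $O(R^2/\varepsilon^2)$ examples. It is natural to ask whether every dimension-free guarantee arises in this way.

In general it does not (Ben-David et al., 2002; Alon et al., 2016). However, the counterexamples are combinatorial classes tied to particular points of the domain. The network classes above, with norms measured from the origin, are **rotation invariant**, because rotating the first layer changes neither its Frobenius norm nor its spectral norm. The set of targets learned by a rotation-equivariant algorithm is invariant as well. Gradient descent on a fully connected network with Gaussian initialization is such an algorithm (Li et al., 2021). This leaves the following question.

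> *Can a rotation-invariant Lipschitz class be learnable with dimension-free sample complexity, and yet not be so learnable by a kernel?*

To our knowledge it has been answered only for particular classes. For an arbitrary $L$-Lipschitz class, partitioning the sphere gives $R^2=(L/\varepsilon)^{O(d)}$. Polynomial approximation removes $d$, but it needs an explicit formula for the functions, and a bound on the sample complexity supplies none.

We show that the answer is no, and we determine the cost of the reduction. Our contributions are as follows.

(1) We prove a sketching theorem for every rotation-invariant class of continuous functions. If its fat-shattering dimension is $D$, then $f(x)$ can be recovered from $\tilde O(D)$ Gaussian measurements of $x$. The sketch size depends on neither $d$ nor the modulus of continuity.

(2) We deduce that one fixed kernel, $e^{-\|x-x'\|}$, approximates every such $L$-Lipschitz class with $R^2=(L/\varepsilon)^{O(D\log(1/\varepsilon))}$. Hence equivariant algorithms and Laplace kernel regression learn exactly the same Lipschitz classes with dimension-free, distribution-free guarantees. We prove a matching lower bound $L^{\Omega(D)}$ at constant accuracy.

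(3) We show that the exponential cost disappears for an online learner that knows the class. Its regret is polynomial in $D$ and $\log L$, and independent of $d$.

## 2 Related Works

**Improper learning with kernels.** Shalev-Shwartz et al. (2011) embed sigmoidal halfspaces in an RKHS ball of dimension-free radius. Zhang et al. (2016) extend this to $\ell_1$-regularized networks with smooth activations, and Goel et al. (2017) to ReLUs and ReLU networks. For a single neuron, these tailored bounds are sharper than our general one. Our result uses no information about the architecture. On the sphere, the Laplace kernel has the same RKHS as the neural tangent kernel (Geifman et al., 2020; Chen and Xu, 2021).

**Limits of kernel embeddings.** Ben-David et al. (2002) show by counting that small VC dimension does not imply a large-margin embedding. Alon et al. (2016) give explicit examples from projective geometry, and our lower bound uses their example and its spectral analysis. Ashlagi et al. (2026) study embeddings of margin-learnable classes in Banach spaces. Yehudai and Shamir (2019) and Kamath et al. (2020) separate single neurons from kernels, with weights that grow with $d$.

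**Random projections and symmetry.** Arriaga and Vempala (2006) use random projections to learn specific robust concepts, in a dimension polynomial in the inverse margin. Hu et al. (2026) study short encodings of an input from which a whole class can be evaluated. Linial and Shraibman (2009) relate communication to margin complexity. Ng (2004), Warmuth and Vishwanathan (2005) and Li et al. (2021) obtain lower bounds for rotation-invariant learners.

We borrow two further ideas. Our decoder is based on sketched least squares (Sarlós, 2006). We pass from an average-case statement to a pointwise one by the minimax theorem, as Moran and Yehudayoff (2016) do for sample compression.

## 3 Sketching and Kernel Approximation under Rotation Invariance

In this section we describe the decoder, state its guarantee, and derive the kernel bound.

### 3.1 Rotation-Invariant Classes

Let $S$ be the unit sphere of $\mathbb R^d$, and let $\mathcal F$ be a class of continuous functions $S\to[0,1]$. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

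Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if there are levels $s_i$ such that, for each $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-s_i)\ge\gamma$ for all $i$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$. The Rademacher complexity is
$$\mathcal R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i).$$

The orbit of a function $h$ is $\mathcal O(h)=\{h\circ U:U\in O(d)\}$. For a subspace $V$, put
$$h_V(x)=\mathbb E_U\,h(Ux),$$
where $U$ is uniform among the orthogonal maps that fix $V$ pointwise. This function depends only on the projection $p=P_Vx$, and we write its value as $h_V[p]$.

Finally, $K(x,x')=e^{-\|x-x'\|}$ is the Laplace kernel on $S$, and $\|\cdot\|_K$ is its RKHS norm.

### 3.2 Random Sketching

The sketch of $x$ is $y=Gx+\eta\xi$. Here $G\in\mathbb R^{m\times d}$ and $\xi\in\mathbb R^m$ have independent standard Gaussian entries, and $\eta\ge0$. We split the rows into $B$ blocks $(G_b,y_b)$, each of size $n+N$.

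Algorithm 1 estimates a function to constant accuracy from one block. It uses a distribution $\pi_h$ over $n$-dimensional subspaces, which Lemma 3.3 provides. Algorithm 2 applies it to each level of $f$ and takes majorities.

> **Algorithm 1** `BLOCK`$(h,G_b,y_b)$
>
> 1. If $d<2n$, return $h(G_b^+y_b/\|G_b^+y_b\|)$, where $^+$ is the pseudoinverse.
> 2. Draw $V\sim\pi_h$, and let $A$ be the restriction of $G_b$ to $V$.
> 3. Compute $\hat p=A^+y_b\in V$ and $\rho^2=\|y_b-A\hat p\|^2/N$.
> 4. Return $h_V[\tilde p]$, where $\tilde p=\hat p\big/\sqrt{\|\hat p\|^2+(1-n/N)\rho^2}$.

> **Algorithm 2** `DECODE`$(f,G,y)$
>
> 1. For $j=0,\dots,\lceil1/\varepsilon\rceil-1$, let $h_j=\min\{1,\max\{0,f/\varepsilon-j\}\}$.
> 2. Let $v_j\in\{0,1\}$ be the majority over $b$ of the bits $\mathbf 1\{\texttt{BLOCK}(h_j,G_b,y_b)\ge1/2\}$.
> 3. Return $\min\{1,\varepsilon\sum_jv_j\}$.

### 3.3 Approximation Analysis

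**Assumption 1** (Rotation invariance). If $f\in\mathcal F$ and $U\in O(d)$, then $f\circ U\in\mathcal F$.

**Assumption 2** (Lipschitz continuity). Every $f\in\mathcal F$ is $L$-Lipschitz, where $L\ge1$.

In Theorems 3.1, 3.2 and 4.1, we take $\varepsilon\in(0,1/2]$ and $D=\max\{1,\mathrm{fat}_{c\varepsilon}(\mathcal F)\}$ for a sufficiently small absolute constant $c$.

**Theorem 3.1.** *Suppose Assumption 1 holds, and let $\delta\in(0,1/2]$. There is a choice of $n,N,B$ with $m\le CD\log(1/(\varepsilon\delta))$ such that, for $\eta=0$, every $f\in\mathcal F$ and every $x\in S$,*
$$\mathbb P\big(|\texttt{DECODE}(f,G,Gx+\eta\xi)-f(x)|>\varepsilon\big)\le\delta .$$
*If Assumption 2 also holds, the same is true for all $\eta\le\varepsilon/(100L)$.*

**Theorem 3.2.** *Under Assumptions 1 and 2, for every $f\in\mathcal F$ there is a function $\tilde f$ with*
$$\sup_{x\in S}|\tilde f(x)-f(x)|\le\varepsilon,\qquad \|\tilde f\|_K^2\le R^2:=(L/\varepsilon)^{CD\log(1/\varepsilon)} .$$

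**Remark 3.1** (Dependence on $L$). The Lipschitz constant sets the precision of the sketch but not its size. A standard random projection argument would preserve inner products to accuracy $\varepsilon/L$, which puts $L^2/\varepsilon^2$ in the exponent. For fixed $D$ and $\varepsilon$, our bound is polynomial in $L$.

By *Laplace kernel regression* we mean the least-norm minimizer of the empirical loss over a ball $\{\|g\|_K\le R\}$.

**Corollary 1** (Agnostic learning). *Suppose Assumptions 1 and 2 hold, and the loss is convex and 1-Lipschitz in the prediction. On every distribution, Laplace kernel regression with $\lceil4R^2/\varepsilon^2\rceil$ examples has expected excess risk at most $2\varepsilon$ relative to $\mathcal F$.*

The dimension enters the running time only through the Gram matrix, and so only linearly.

Call an algorithm *equivariant* if rotating all training and test inputs together leaves the law of its prediction unchanged. Say that it *learns $(\mathcal F_d)_d$ dimension-freely* if, for each $\varepsilon$, one sample size gives expected excess absolute loss at most $\varepsilon$ for all $d$ and all distributions on $S\times[0,1]$.

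**Corollary 2** (Characterization). *Let $(\mathcal F_d)_d$ be classes with a common Lipschitz constant, not necessarily invariant. The following are equivalent.*

*(a) Some equivariant algorithm learns $(\mathcal F_d)_d$ dimension-freely.*

*(b) For each $\varepsilon$, the quantity $\mathrm{fat}_\varepsilon\big(\bigcup_{f\in\mathcal F_d}\mathcal O(f)\big)$ is bounded in $d$.*

*(c) For each $\varepsilon$, every $\mathcal F_d$ lies within uniform distance $\varepsilon$ of a Laplace RKHS ball whose radius does not depend on $d$.*

*(d) Laplace kernel regression learns $(\mathcal F_d)_d$ dimension-freely.*

*If the classes are rotation invariant, the word "equivariant" can be dropped from (a).*

### 3.4 Technical Results and Proof Sketch

Full proofs are in Appendices B and C. In Lemmas 3.3–3.5, $h:S\to[0,1]$ is continuous and $\mathcal R_n(\mathcal O(h))\le\beta$.

**A random low-dimensional subspace.** If $V$ contains a sample, then $h_V$ agrees with $h$ on that sample. Since $h_V$ is an average of rotations of $h$, the agreement generalizes. The minimax theorem then removes the dependence on the distribution.

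**Lemma 3.3.** *If $d\ge2n$, there is a distribution $\pi_h$ over $n$-dimensional subspaces such that $\mathbb E_{V\sim\pi_h}|h_V(x)-h(x)|\le2\beta$ for every $x\in S$.*

**Stability forced by generalization.** Take $n$ points with the same projection $p$ onto $V$. Their components outside $V$ leave room to move the $n$ projections independently with a single rotation. If these moves changed $h_V$ much, its orbit would fit random signs.

**Lemma 3.4.** *Let $d\ge2n$, $\dim V=n$, $p\in V$ and $r^2=1-\|p\|^2>0$. Let $\Delta_1,\dots,\Delta_n\in V$. Suppose that the matrix with columns*
$$\big(\Delta_i/r,\ \sqrt2\,\langle p,\Delta_i\rangle/r^2\big)\in V\times\mathbb R$$
*has operator norm at most $1/\sqrt2$. Then $\|p+\Delta_i\|\le1$ for all $i$, and*
$$\frac1n\sum_i\big|h_V[p+\Delta_i]-h_V[p]\big|\le2\beta .$$

**The sketching error has the permitted shape.** Lemma 3.4 tolerates errors proportional to $r$, the distance from $x$ to $V$. The error of sketched least squares is also proportional to $r$. In the direction of $p$ the lemma tolerates only $r^2$, and the normalization in Algorithm 1 cancels the first-order error in that direction. This is why the sketch size does not depend on $L$.

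**Lemma 3.5.** *Let $N\ge2^{12}n$ and $\eta=0$. For every $x\in S$,*
$$\mathbb E\,|\texttt{BLOCK}(h,G_b,y_b)-h(x)|\le4\beta+C(n/N)^{1/8}.$$
*If $h$ is $L'$-Lipschitz, the bound holds for every $\eta\ge0$ with an additional term $2L'\eta$.*

**From a sketch to a kernel.** The expected output of any decoder is a linear functional of the density of the noisy sketch. These densities define a kernel that the Laplace kernel dominates.

**Lemma 3.6.** *Let $\eta\in(0,1]$, and let $\mathrm{Dec}$ be any randomized decoder with values in $[0,1]$. Then $x\mapsto\mathbb E\,\mathrm{Dec}(G,Gx+\eta\xi)$ is within uniform distance $e^{-m/2}$ of a function $\tilde f$ with*
$$\|\tilde f\|_K^2\le Cm^2\eta^{-4}(4/\eta)^m .$$

## 4 Online Learning at Polynomial Cost

Online gradient descent in the RKHS inherits the exponential dependence on $D$ from Theorem 3.2. In this section we show that a learner who knows $\mathcal F$ can avoid it.

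In round $t$, the learner sees $x_t\in S$ and predicts $\hat y_t\in[0,1]$. It then sees a convex 1-Lipschitz loss $\ell_t$. The adversary may be adaptive.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $T$ there is a deterministic learner with*
$$\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t))\le\varepsilon T+C\sqrt{T\,D^3\,\varepsilon^{-1}\log^3(L/\varepsilon)} .$$

The reason is that Algorithm 1 uses $h$ and $V$ through only two objects: a matrix with $O(D^2)$ entries, and a function of $O(D)$ variables. Both have short approximate descriptions, which we use as experts (Appendix D). We make no claim about this learner's running time.

## 5 Lower Bounds

For constant $\varepsilon$, Theorem 3.2 and Corollary 1 give $L^{O(D)}$. We now show that only the constant in the exponent can be improved.

**Theorem 5.1.** *Let $d\ge k\ge2$ and $L\ge2^{17}$. Call a class admissible if it satisfies Assumptions 1 and 2 and has $\mathrm{fat}_\varepsilon\le C_0k/\varepsilon^4$ for all $\varepsilon\in(0,1)$, where $C_0$ is a sufficiently large absolute constant.*

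*(a) There is an admissible class with the following property. If an RKHS ball of radius $R$, for any kernel with diagonal at most one, approximates the class uniformly to error $1/3$, then $R^2\ge(L/2)^{k/16}/144$.*

*(b) A single algorithm that has expected excess absolute loss at most $1/4$ for every admissible class and every distribution needs at least $(L/2)^{k/8}/32$ examples.*

We place $L^{\Omega(k)}$ narrow bumps on a sphere in $\mathbb R^k$ and index them by the points of a projective plane. The difficulty is that closing the class under rotations adds order $k^2$ parameters. We show that random centers are rigid enough to keep the fat-shattering dimension linear in $k$ (Appendix E).

**Remark 5.1** (Both assumptions are needed). Fixing $k$ and letting $L\to\infty$ shows that Assumption 2 cannot be dropped from Theorem 3.2. Assumption 1 cannot be weakened to invariance under signed permutations of the coordinates. Appendix E.4 gives such classes with $L=4$, fat-shattering dimension at most two, and unbounded kernel norm.

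## 6 Conclusion

For rotation-invariant Lipschitz classes, dimension-free agnostic learning, online learning and kernel learning coincide. At constant accuracy, the worst-case price of using a kernel is $L^{\Theta(D)}$. An equivariant algorithm can therefore be exponentially better than every kernel in $D$, but for fixed $D$, $L$ and $\varepsilon$ its distribution-free advantage stays bounded as $d$ grows. We leave open the optimal dependence on $\varepsilon$ in Theorem 3.2 and the optimal power of $D$ in Theorem 4.1.

## Appendix A: Standard Lemmas

We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991), together with the following facts. In Lemmas A.1–A.3, $\mathcal H$ is a class of $[0,1]$-valued functions.

**Lemma A.1** (Mendelson and Vershynin, 2003). *For every probability measure $\mu$ and $t\in(0,1)$, the class $\mathcal H$ has a $t$-cover in $L^2(\mu)$ of size $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal H)}$. By the maximal inequality for finite classes, it follows that*
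$$\mathcal R_n(\mathcal H)\le t+C\sqrt{\mathrm{fat}_{ct}(\mathcal H)\log(2/t)/n}.$$

**Lemma A.2** (Alon et al., 1997). *If $\mathrm{fat}_{1/200}(\mathcal H)\le v$ with $v\ge1$, then on any $P$ points $\mathcal H$ has a uniform $1/50$-cover of size $\exp(Cv\log^2(2P))$.*

**Lemma A.3** (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999). *Let $\mathcal H=\{x\mapsto\phi(Q_x(\theta)):\theta\in\mathbb R^v\}$, where $\phi$ is monotone and each $Q_x$ is a polynomial of degree at most two. Then $\mathcal H$ has pseudo-dimension $O(v)$. By chaining, any class of pseudo-dimension $O(v)$ has $\mathcal R_n\le C\sqrt{v/n}$.*

**Lemma A.4** (Aronszajn, 1950). *If $K'(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$ and $g(x)=\langle w,\Phi_x\rangle$, then $\|g\|_{K'}\le\|w\|$. If $\Lambda K-K'$ is positive semidefinite, then $\|g\|_K^2\le\Lambda\|g\|_{K'}^2$.*

**Lemma A.5** (Gaussian least squares). *Let $A\in\mathbb R^{(n+N)\times n}$ and $\xi\in\mathbb R^{n+N}$ be independent and standard Gaussian, and let $w=A^+\xi$. Then $w/\|w\|$ is uniform, $\|\xi-Aw\|^2\sim\chi^2_N$, and $\|w\|^2$ is distributed as a ratio $\chi_n^2/\chi^2_{N+1}$ of independent variables.*

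*Proof.* The first two claims follow from rotation invariance. Given $A$, the variable $\|w\|^2$ has the law of $z^\top(A^\top A)^{-1}z$ with $z$ standard Gaussian. For a fixed unit vector $u$, the variable $1/(u^\top(A^\top A)^{-1}u)$ has the law of the squared distance from one column of $A$ to the span of the others. That law is $\chi^2_{N+1}$. ∎

## Appendix B: Proof of Theorem 3.1

Let $\mathcal C(h)$ be the class of functions $x\mapsto\int h(Ux)\,d\nu(U)$, where $\nu$ ranges over probability measures on $O(d)$. This class is rotation invariant and contains every $h_V$. Averaging does not increase Rademacher complexity, so $\mathcal R_n(\mathcal C(h))\le\beta$.

### B.1 Proof of Lemma 3.3

Fix a probability measure $\mu$ on $S$, and draw $x_1,\dots,x_n$ independently from it. Symmetrization and contraction give
$$\mathbb E\sup_{g\in\mathcal C(h)}\Big(\mathbb E_\mu|g-h|-\frac1n\sum_i|g(x_i)-h(x_i)|\Big)\le2\beta .$$
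For any $n$-dimensional $V$ containing the sample, the empirical term vanishes at $g=h_V$. Hence $\inf_V\mathbb E_\mu|h_V-h|\le2\beta$ for every $\mu$.

The payoff $(V,x)\mapsto|h_V(x)-h(x)|$ is continuous on the product of the Grassmannian and the sphere, and both spaces are compact. The minimax theorem for continuous games (Glicksberg, 1952) yields $\pi_h$. ∎

### B.2 Proof of Lemma 3.4

Let $\Gamma$ be the $n\times n$ matrix with diagonal entries $1$ and off-diagonal entries $1-r^2/2$. Fix $I\subseteq[n]$, and put $p_i=p+\mathbf 1\{i\in I\}\Delta_i$. For $u\in\mathbb R^n$, write $s=\sum_iu_i$ and $v=\sum_{i\in I}u_i\Delta_i$. Then
$$\begin{aligned}
u^\top\Gamma u-\Big\|\sum_iu_ip_i\Big\|^2
&=\frac{r^2}2\|u\|^2+\frac{r^2}2s^2-2s\langle p,v\rangle-\|v\|^2\\
&\ge\frac{r^2}2\|u\|^2-\frac2{r^2}\langle p,v\rangle^2-\|v\|^2\ \ge\ 0 .
\end{aligned}$$
The first inequality minimizes over $s$. The second is the hypothesis, applied to the restriction of $u$ to $I$.

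Thus $\Gamma-(\langle p_i,p_j\rangle)_{ij}$ is positive semidefinite. Since $\dim V^\perp\ge n$, it is the Gram matrix of some $q_1,\dots,q_n\in V^\perp$. The points $x_i^I=p_i+q_i$ have Gram matrix $\Gamma$ for every $I$. In particular they are unit vectors, so $\|p+\Delta_i\|\le1$. Tuples with equal Gram matrices are congruent, so some $U_I\in O(d)$ satisfies $U_Ix_i^\emptyset=x_i^I$ for all $i$.

Put $e_i=h_V[p+\Delta_i]-h_V[p]$. Given signs $\sigma$, take $I=\{i:\sigma_ie_i>0\}$. Since $h_V\circ U_I\in\mathcal C(h)$,
$$\beta\ge\mathbb E_\sigma\frac1n\sum_i\sigma_ih_V(U_Ix_i^\emptyset)=\mathbb E_\sigma\frac1n\sum_i(\sigma_ie_i)_+=\frac1{2n}\sum_i|e_i| .\qquad∎$$

### B.3 Proof of Lemma 3.5

**Small dimension.** Suppose $d<2n$. Then $G_b^+y_b=x+\eta G_b^+\xi_b$, and Lemma A.5 gives $\mathbb E\|G_b^+\xi_b\|^2=d/(n+N-d-1)\le1$. Normalization at most doubles the distance to $x$. The expected error is therefore zero when $\eta=0$, and at most $2L'\eta$ in general.

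**The noiseless estimator.** Now let $d\ge2n$ and $\eta=0$, and condition on $V$. Put $p=P_Vx$ and $r^2=1-\|p\|^2$. Then $y_b=Ap+r\xi'$, where $\xi'$ is standard Gaussian and independent of $A$. If $r=0$ then $\tilde p=p$, so assume $r>0$. Set
$$a=n/N,\qquad \tau=a^{1/4}/\sqrt n\le1/8,$$
$$w=A^+\xi',\qquad \alpha=\langle p,w\rangle,\qquad Y=\|\xi'-Aw\|^2/N .$$
We have $\hat p=p+rw$ and $\rho^2=r^2Y$. Hence $\tilde p=\hat p/s$, where
$$s^2=1+2r\alpha+r^2\zeta,\qquad \zeta=(\|w\|^2-a)+(1-a)(Y-1).$$

Call the outcome *good* if $|\alpha|$, $|\|w\|^2-a|$ and $|Y-1|$ are all at most $\tau$. By Lemma A.5,
$$\mathbb E\alpha^2\le\frac1{N-1},\qquad \mathrm{Var}\,Y=\frac2N,$$
$$\mathbb E\|w\|^2=\frac n{N-1},\qquad \mathbb E\|w\|^4=\frac{n(n+2)}{(N-1)(N-3)} .$$
Each of the three quantities therefore has second moment at most $C/N$. By Chebyshev's inequality, the outcome is bad with probability at most $C/(N\tau^2)=C\sqrt a$.

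**The error of a good outcome.** For a good outcome, $|\zeta|\le2\tau$ and $|s-1|\le|s^2-1|\le4r\tau\le1/2$. In particular $s\ge1/\sqrt2$. The error is
$$\Delta=\tilde p-p=\frac{rw-(s-1)p}s,$$
so $\|\Delta/r-w/s\|\le6\tau$. Using the identity $s-1=(s^2-1)/2-(s-1)^2/2$, we also get
$$s\langle p,\Delta\rangle=r\alpha-(s-1)(1-r^2)=-\frac{r^2\zeta}2+\frac{(s-1)^2}2+(s-1)r^2 .$$
The right side has absolute value at most $r^2(\tau+8\tau^2+4\tau)\le6r^2\tau$. Thus $|\langle p,\Delta\rangle|\le9r^2\tau$, and
$$\big\|\big(\Delta/r,\ \sqrt2\langle p,\Delta\rangle/r^2\big)-(w/s,\,0)\big\|\le15\tau. \tag{1}$$

**Applying Lemma 3.4.** Take $n$ independent copies of the experiment. Let $\Delta_i$ be the error of copy $i$ if that copy is good, and zero otherwise. Let $\Theta$ be the matrix with columns $w_i/\|w_i\|$.

Multiplying these columns by independent $\chi_n$ variables gives an $n\times n$ Gaussian matrix, whose expected norm is at most $2\sqrt n$. Since $\mathbb E\chi_n\ge\sqrt n/2$, Jensen's inequality gives $\mathbb E\|\Theta\|\le4$.

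By (1), the matrix in Lemma 3.4 has norm at most
$$\sqrt{2(a+\tau)}\,\|\Theta\|+15\tau\sqrt n .$$
This has expectation at most $Ca^{1/8}$. By Markov's inequality, the hypothesis of Lemma 3.4 fails with probability at most $Ca^{1/8}$. The copies are identically distributed and $h_V$ takes values in $[0,1]$, so
$$\mathbb E\big|h_V[\tilde p]-h_V[p]\big|\le C\sqrt a+\mathbb E\,\frac1n\sum_i\big|h_V[p+\Delta_i]-h_V[p]\big|\le2\beta+Ca^{1/8}. \tag{2}$$

**Adding noise.** Write $x=p+re$, where $e\perp V$ is a unit vector. With noise, $y_b=Ap+\sqrt{r^2+\eta^2}\,\xi'$, where $\xi'$ is again standard Gaussian and independent of $A$. Rescaling $y_b$ does not change $\tilde p$. The experiment is therefore the noiseless one for
$$x_\eta=\frac{p+\sqrt{r^2+\eta^2}\,e}{\sqrt{1+\eta^2}}\in S .$$
We have $\|x_\eta-x\|\le2\eta$, and $h_V$ is $L'$-Lipschitz. Applying (2) to $x_\eta$ thus adds at most $2L'\eta$ to the error.

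Finally, average over $V$. By Lemma 3.3, replacing $h_V(x)$ with $h(x)$ adds at most $2\beta$. ∎

### B.4 Completing the proof

Let $\beta=1/400$, and let $\mathcal F_j$ be the class of the functions $h_j$ as $f$ ranges over $\mathcal F$. It is rotation invariant. Any set that $\mathcal F_j$ shatters at scale $\gamma$ is shattered by $\mathcal F$ at scale $\gamma\varepsilon$. Lemma A.1 with $t=\beta/2$ therefore gives $\mathcal R_n(\mathcal F_j)\le\beta$ for all $j$, for some $n\le CD$.

Take $N=C_1n$, with $C_1\ge2^{12}$ large enough that the second term in Lemma 3.5 is at most $1/50$. Under Assumption 2, $h_j$ is $(L/\varepsilon)$-Lipschitz, so the noise term is also at most $1/50$. Each call to `BLOCK` then has expected error at most $1/20$.

The rest of the argument needs only that this error is at most $1/8$. If $h_j(x)\in\{0,1\}$, each block votes incorrectly with probability at most $1/4$. The blocks are independent, so Hoeffding's inequality gives $\mathbb P(v_j\ne h_j(x))\le e^{-B/8}$.

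Take $B=\lceil8\ln(2/(\varepsilon\delta))\rceil$. With probability at least $1-\delta$, we have $v_j=h_j(x)$ for every $j$ with $h_j(x)\in\{0,1\}$. Now $f(x)=\varepsilon\sum_jh_j(x)$, and at most one $h_j(x)$ lies strictly between $0$ and $1$. The output is therefore within $\varepsilon$ of $f(x)$. ∎

## Appendix C: Proof of Theorem 3.2 and Its Corollaries

### C.1 Proof of Lemma 3.6

Let $u(G,z)$ be the mean output of the decoder on $(G,z)$, multiplied by $\mathbf 1\{\|z\|\le3\sqrt m\}$. Put $\tilde f(x)=\mathbb E\,u(G,Gx+\eta\xi)$. Since $\|Gx+\eta\xi\|^2\sim(1+\eta^2)\chi_m^2$, the truncation changes the expectation by at most $\mathbb P(\chi^2_m>4.5m)\le e^{-m/2}$.

Work in $L^2$ of the Gaussian measure in $G$ times Lebesgue measure in $z$, and define
$$\Phi_x(G,z)=(\pi\eta^2)^{-m/4}\exp\big(-\|z-Gx\|^2/(2\eta^2)\big).$$
Given $G$, the density of the sketch is $(4\pi\eta^2)^{-m/4}\Phi_x(G,\cdot)$. Hence $\tilde f(x)=\langle(4\pi\eta^2)^{-m/4}u,\Phi_x\rangle$.

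Let $K'(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$. The ball of radius $3\sqrt m$ in $\mathbb R^m$ has volume at most $(18\pi e)^{m/2}$. By Lemma A.4,
$$\|\tilde f\|_{K'}^2\le\big(9e/(2\eta^2)\big)^{m/2}\le(4/\eta)^m .$$

It remains to compare $K'$ with $K$. Integrating over $z$ gives $K'(x,x')=\mathbb E\,e^{-W\|x-x'\|^2}$, where $W\sim\chi_m^2/(4\eta^2)$. Given $W$, let $J$ be Poisson with mean $2W$. Since $\|x-x'\|^2=2-2\langle x,x'\rangle$,
$$K'(x,x')=\sum_{j\ge0}\mathbb P(J=j)\langle x,x'\rangle^j,\qquad \mathbb P(J=j)\le\frac{\mathbb E(J+1)^2}{(j+1)^2}\le\frac{Cm^2\eta^{-4}}{(j+1)^2}.$$

For the Laplace kernel, we use the subordination formula
$$e^{-s}=\int_0^\infty e^{-ts^2}\varphi(t)\,dt,\qquad \varphi(t)=\frac{e^{-1/(4t)}}{2\sqrt\pi\,t^{3/2}} .$$
It gives $K(x,x')=\sum_j\lambda_j\langle x,x'\rangle^j$, where
$$\lambda_j=\int_0^\infty\varphi(t)\,e^{-2t}\frac{(2t)^j}{j!}\,dt=\tfrac12\,\mathbb E\,\varphi(Z_j/2),\qquad Z_j\sim\mathrm{Gamma}(j+1,1).$$
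The variable $Z_j$ lies in $[(j+1)/2,\,2(j+1)]$ with probability at least an absolute constant. Thus $\lambda_j\ge c(j+1)^{-3/2}$.

Each $\langle x,x'\rangle^j$ is a positive semidefinite kernel, so $Cm^2\eta^{-4}K-K'$ is positive semidefinite. Lemma A.4 completes the proof. ∎

### C.2 Proof of Theorem 3.2

Apply Theorem 3.1 with $\delta=\varepsilon$ and $\eta=\varepsilon/(100L)$. The mean output of the decoder is within $2\varepsilon$ of $f(x)$ for every $x$. Since $m\ge B$, we have $e^{-m/2}\le\varepsilon$. Lemma 3.6 gives a function within $3\varepsilon$ of $f$ whose squared norm is at most $(L/\varepsilon)^{Cm}$. Now use $m\le CD\log(1/\varepsilon)$, and replace $\varepsilon$ by $\varepsilon/3$. ∎

### C.3 Proof of Corollary 1

Since $K(x,x)=1$, the ball of radius $R$ has $\mathcal R_n\le R/\sqrt n$. By symmetrization and contraction, the empirical minimizer has expected excess risk at most $2R/\sqrt n$ relative to the ball. By Theorem 3.2, comparing with $\mathcal F$ costs a further $\varepsilon$. ∎

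### C.4 Proof of Corollary 2

Theorem 3.2 gives (b)⇒(c), and the argument of C.3 gives (c)⇒(d). Laplace kernel regression is equivariant, so (d)⇒(a).

Assume (a). An equivariant learner for $\mathcal F_d$ has the same guarantee for the union of the orbits. If $\math F_d$ is already invariant, this step needs no equivariance. It therefore suffices to show that a class learned to expected excess loss $\varepsilon$ from $n$ examples has $\mathrm{fat}_{2\varepsilon}\le2n$.

Let $x_1,\dots,x_M$ be $2\varepsilon$-shattered with levels $s_i$, and draw $\sigma$ uniformly. Let the input be a uniformly random $x_i$. Let its label be $s_i+2\varepsilon\sigma_i$ or $(1+\sigma_i)/2$, each with probability $1/2$.

At $x_i$, the excess loss of a prediction equals its distance to the interval between these two labels. Some function in the class has zero excess loss at every point. The intervals for $\sigma_i=1$ and $\sigma_i=-1$ are $4\varepsilon$ apart, so the learner has expected excess loss at least $2\varepsilon$ at each unseen point. Therefore $2\varepsilon(1-n/M)\le\varepsilon$, which gives $M\le2n$. ∎

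## Appendix D: Proof of Theorem 4.1

We use the parameters of B.4, with $\delta=\varepsilon$ and $\eta=\varepsilon/(100L)$. Suppose first that $d\ge2n$, and identify each $V$ with $\mathbb R^n$ through an orthonormal basis.

**Describing $h_V$.** Let $\mathcal H_j$ be the class of mixtures of members of $\mathcal F_j$, restricted to the unit sphere of $\mathbb R^{n+1}\subseteq\mathbb R^d$. By invariance, for $h\in\mathcal F_j$ the map $p\mapsto h_V[p]$ has the form $g(p,\sqrt{1-\|p\|^2})$ with $g\in\mathcal H_j$.

Since $\mathcal R_n(\mathcal H_j)\le1/400$, we have $\mathrm{fat}_{1/200}(\mathcal H_j)<n$. The sphere of $\mathbb R^{n+1}$ has an $\eta$-net of size $(3/\eta)^{n+1}$. Apply Lemma A.2 on this net, and extend the covering functions by nearest neighbors. This gives a uniform $3/100$-cover of $\mathcal H_j$ with log-size at most $Cn^3\log^2(L/\varepsilon)$.

**Describing $A$.** With probability at least $0.99$, the matrix $A$ lies in the Frobenius ball of radius $10\sqrt{n(n+N)}$. Partition this ball into $\exp(Cn^2\log(nL/\varepsilon))$ cells of diameter at most $\eta/100$, and let its complement be one more cell.

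For each block, level and cell, draw a representative independently from the Gaussian distribution conditioned on that cell. The representative $A'$ of the cell containing $A$ is then standard Gaussian and independent of $V$.

Given $(V,A,A')$, the vector $y_b$ is Gaussian with mean $Ap$ and covariance $(r^2+\eta^2)I$. Replacing its mean by $A'p$ changes the joint law by at most $1/100+1/100$ in total variation.

**The experts.** Run Algorithm 1 with $A'$ in place of $A$, and with the nearest covering function in place of $h_V$. Its expected error is at most $1/20+2/100+3/100<1/8$, so the argument of B.4 still applies.

An expert is a choice of one cell and one covering function for each pair $(b,j)$. It predicts by running this version of Algorithm 2. The number $M$ of experts satisfies
$$\log M\le CD^3\varepsilon^{-1}\log^3(L/\varepsilon).$$
If $d<2n$, we cover $\mathcal F_j$ on $S$ directly, need no cells, and obtain the same bound.

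Let $\omega$ consist of $G$, $\xi$ and the representatives. We have shown that for each $f$ there is a random expert, jointly distributed with $\omega$, whose expected error is at most $2\varepsilon$ at every $x$.

**The learner.** For each $\omega$, the exponentially weighted average forecaster has regret at most $C\sqrt{T\log M}$ against every expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our learner predicts the average of these forecasts over $\omega$.

By convexity, its regret against each $f$ is at most $2\varepsilon T+C\sqrt{T\log M}$ on every sequence. The learner is deterministic, so this covers adaptive adversaries. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

## Appendix E: Proof of Theorem 5.1

Put $\gamma=2/L\le2^{-16}$. By Bertrand's postulate, there is a prime $q$ with $\gamma^{-k/16}/4\le q\le\gamma^{-k/16}/2$. The projective plane of order $q$ has $M=q^2+q+1$ points, which we identify with $[M]$. Note that $\gamma^{-k/8}/16\le M\le\gamma^{-k/8}$.

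### E.1 A rigid set of centers

**Lemma E.1.** *There are unit vectors $z_1,\dots,z_M\in\mathbb R^k\subseteq\mathbb R^d$ with pairwise distances greater than $4\gamma$ such that, for every $U\in O(d)$, fewer than $24k$ pairs $(i,j)$ with $i\ne j$ satisfy $\|Uz_j-z_i\|\le2\gamma$.*

*Proof.* Draw the $z_i$ independently and uniformly. Surface area is monotone under inclusion of convex bodies, so any ball of radius $4\gamma$ contains $z_i$ with probability at most $(4\gamma)^{k-1}\le\gamma^{7k/16}$. Separation therefore fails with probability at most $M^2\gamma^{7k/16}\le\gamma^{3k/16}\le1/64$.

Take a $\gamma$-net, in operator norm, of the $k\times k$ matrices of norm at most one. It can be chosen of size at most $(3/\gamma)^{k^2}\le\gamma^{-9k^2/8}$. Consider the event that some $Q$ in the net satisfies $\|Qz_j-z_i\|\le3\gamma$ for $8k$ pairs whose indices are all distinct. By independence, its probability is at most
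$$\gamma^{-9k^2/8}\,(\gamma^{3k/16})^{8k}=\gamma^{3k^2/8}<1/2 .$$
Fix separated points for which this event fails.

Suppose that some $U$ has $24k$ pairs as in the statement. By separation, the pairs form a partial injection, so each shares an index with at most two others. We can thus select $8k$ of them with all indices distinct. The compression $P_{\mathbb R^k}U|_{\mathbb R^k}$ is within $\gamma$ of some $Q$ in the net, which gives a contradiction. ∎

### E.2 The classes and their dimension

Let $\psi(v)=(1-\|v\|^2)_+$. For a family $\mathcal T$ of subsets of $[M]$ with VC dimension at most two, let $\mathcal F_{\mathcal T}$ consist of the functions
$$f_{U,T}(x)=\sum_{j\in T}\psi\big((x-Uz_j)/\gamma\big),\qquad U\in O(d),\ T\in\mathcal T .$$
The bumps have disjoint supports. The class is therefore $[0,1]$-valued, $L$-Lipschitz and rotation invariant.

**Lemma E.2.** $\mathrm{fat}_\varepsilon(\mathcal F_{\mathcal T})\le C_0k/\varepsilon^4$.

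*Proof.* Let $x_1,\dots,x_n$ be $\varepsilon$-shattered. The Rademacher average of the class on these points is at least $\varepsilon$. Some member of the class is positive at all of them. After a rotation, we may thus write $x_t=z_{i(t)}+\gamma\xi_t$ with $\|\xi_t\|<1$.

The bump at $Uz_j$ can be positive at $x_t$ only if $\|Uz_j-z_{i(t)}\|\le2\gamma$. Separating the case $j=i(t)$ and using Lemma E.1, we get
$$f_{U,T}(x_t)=\mathbf 1\{i(t)\in T\}\,\psi(\xi_t-Ez_{i(t)})+\sum_{i\in I}\mathbf 1\{i(t)=i\}\,\psi(\xi_t-u_i). \tag{3}$$
Here $E$ is the restriction of $(U-\mathrm{Id})/\gamma$ to $\mathbb R^k$, $|I|\le24k$, and $\|u_i\|\le2$. We bound the Rademacher averages of the two terms separately.

*The second term.* Let $n_i$ be the number of $t$ with $i(t)=i$, and let
$$X_i=\sup_{\|u\|\le2}\Big|\sum_{t:\,i(t)=i}\sigma_t\,\psi(\xi_t-u)\Big| .$$
The value $\psi(\xi-u)$ is the positive part of the inner product of the bounded vectors $(2u,-\|u\|^2,1)$ and $(\xi,1,1-\|\xi\|^2)$. The contraction inequality for second moments gives $\mathbb EX_i^2\le Cn_i$. By Cauchy–Schwarz, this term contributes at most
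$$\frac1n\,\mathbb E\Big(24k\sum_iX_i^2\Big)^{1/2}\le C\sqrt{k/n}.$$

*The first term.* For $a\in\{0,1\}$ and $b\in[0,1]$, we have $ab=(a+b-1)_+$. By contraction, we may add the Rademacher averages of the two factors. The indicator contributes at most $C/\sqrt n$, because $\mathcal T$ has VC dimension at most two.

For the other factor, let $\Pi\in\mathbb R^{s\times d}$ have independent $\mathcal N(0,1/s)$ entries. For all $a,Y\ge0$, we have $|(1-a)_+-(1-aY)_+|\le|Y-1|$. It follows that
$$|\psi(v)-\mathbb E\,\psi(\Pi v)|\le\sqrt{2/s}\quad\text{for every }v .$$
For fixed $\Pi$, the function $t\mapsto\psi(\Pi\xi_t-\Pi Ez_{i(t)})$ depends on $E$ only through the $sk$ entries of $\Pi E$. By Lemma A.3, its Rademacher average is at most $C\sqrt{sk/n}$. The same bound holds after averaging over $\Pi$.

Altogether, $\varepsilon\le\sqrt{2/s}+C\sqrt{sk/n}$. Taking $s=\lceil8/\varepsilon^2\rceil$ gives $n\le C_0k/\varepsilon^4$. ∎

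### E.3 The two lower bounds

**Part (a).** Let $\mathcal T$ be the family of lines, which has VC dimension two. The matrix $H=(f_{\mathrm{Id},T}(z_i))_{T,i}$ is the incidence matrix of the plane, so $HH^\top=qI+\mathbf 1\mathbf 1^\top$.

Put $\theta=(q+1)/M\le1/2$ and $\bar H=H-\theta\,\mathbf 1\mathbf 1^\top$. Then $\|\bar H\|=\sqrt q$. The positive entries of $\bar H$ sum to $M(q+1)(1-\theta)$, and so do the absolute values of its negative entries.

Suppose that $\tilde H_{T,i}=\langle w_T,\Phi_{z_i}\rangle$ is within $1/3$ of $H$ entrywise, where $\|w_T\|\le R$ and $\|\Phi_{z_i}\|\le1$. Then
$$\frac{Mq}6\le\Big(\frac23-\frac13\Big)M(q+1)(1-\theta)\le\langle\tilde H,\bar H\rangle\le\sqrt q\,MR .$$
Hence $R^2\ge q/36\ge(L/2)^{k/16}/144$.

**Part (b).** By Lemma E.2, the class $\mathcal F_{\{T\}}$ is admissible for every $T\subseteq[M]$. Draw $T$ uniformly. Let the input be a uniformly random $z_i$, with label $\mathbf 1\{i\in T\}$.

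The function $f_{\mathrm{Id},T}$ has loss zero. A learner with $n$ examples has expected loss at least $(1-n/M)/2$, because the label of an unseen point is a fair coin. Excess loss $1/4$ thus requires $n\ge M/2\ge(L/2)^{k/8}/32$. ∎

### E.4 Signed permutations do not suffice

Let $q$ be any prime, $M=q^2+q+1$ and $d=4^M$. Write $x^*$ for the decreasing rearrangement of $(|x_1|,\dots,|x_d|)$. The map $x\mapsto x^*$ is 1-Lipschitz.

For $i\in[M]$, let $u_i$ have its first $4^i$ coordinates equal to $2^{-i}$ and the others equal to zero. These unit vectors have pairwise distances at least one. For each line $T$, define
$$f_T(x)=\sum_{i\in T}\psi\big(2(x^*-u_i)\big).$$
These functions are 4-Lipschitz and invariant under signed permutations. At each point at most one bump is positive, so their fat-shattering dimension is at most two at every scale. Their values at the $u_i$ form the incidence matrix, and E.3 gives $R^2\ge q/36$. This is unbounded as $q$ grows. ∎
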